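# H^∞ Bounds for Bayesian Adaptive Filters with Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

The RLS (Recursive-Least-Squares) algorithm is the conditional-mean filter for a Gaussian prior, and Hassibi and Kailath bounded its worst-case energy gain. We extend their upper bounds to the nonlinear conditional-mean filter of *every* log-concave prior density on $\mathbb R^n$. The filter is designed for Gaussian noise, but the actual disturbances and inputs are arbitrary. The energy of the weight vector is replaced by twice the Cramér transform of the prior.

For every $\delta\in(0,1]$, the gain to the filtered errors is at most $2+\delta$, with a bias of energy $O(n\log(2n/\delta))$ that does not depend on the prior, the inputs or the horizon. For the prediction errors the constant 2 becomes $\sqrt r+1$ and the bias energy is multiplied by $r$, where $r-1$ bounds the sub-Gaussian variance of the predicted outputs. For the filtered errors, the constant 2 is exact for each log-concave prior, the Cramér transform is necessary up to constants, and a bias energy of order $n$ can occur. Log-concavity may be replaced by a smoothness condition, but cannot simply be dropped.

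## 1 Introduction

A filter that is optimal under a statistical model will usually be run on data that violate the model. H^∞ analysis asks how much error energy a disturbance of given energy can then produce. For least-squares filters the answer is known [1,2], and it rests on their linearity. Once the prior expresses positivity, sparsity or bounds on the weights, the optimal filter is nonlinear and that analysis no longer applies.

Consider real observations

$$d_i=h_iw+v_i,\qquad i=1,\dots,N,\tag{1.1}$$

with known $1\times n$ inputs $h_i$, an unknown weight vector $w$, and an arbitrary disturbance $v$. The designer chooses a prior density $p=e^{-V}$ and treats $v$ as white Gaussian noise. Rescaling $h_i$ and $d_i$ makes the assumed noise variance one. The posterior density and the *Bayes filter* are

$$p_i(x)=\frac{p(x)}{Z_i}\exp\Big(-\frac12\sum_{j\le i}(d_j-h_jx)^2\Big),\qquad w_i=\int x\,p_i(x)\,dx,\tag{1.2}$$

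with $Z_0=1$. The filtered and prediction errors are

$$e_{f,i}=h_iw-h_iw_i,\qquad e_{p,i}=h_iw-h_iw_{i-1}.$$

We write $\|\cdot\|$ for the $\ell^2$ norm over $1\le i\le N$, and $A_i=\sum_{j\le i}h_j^Th_j$. For the prior $N(0,\mu I)$, (1.2) is RLS, and the following holds [1,2].

**Theorem 1.1 (RLS Algorithm)** *Let $P_i=(\mu^{-1}I+A_{i-1})^{-1}$, $r=\max_i(1+h_iP_ih_i^T)$ and $\mathcal D=\mu^{-1}|w|^2+\|v\|^2$. Then*

$$\|e_f\|\le2\sqrt{\mathcal D},\qquad \|e_p\|\le(\sqrt r+1)\sqrt{\mathcal D}.$$

Is this robustness peculiar to the Gaussian prior, or does it belong to Bayesian filtering?

Earlier worst-case results do not decide the question. Those of [1,2,8] concern linear filters. The LMS algorithm and its $p$-norm variants have bounds of H^∞ type [3,14], but they are not conditional means. The posterior *mode* can be handled by the "be the leader" argument [7], but it is the mean that minimizes the mean-square error.

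For the mean, the closest results we know are the regret bounds for Bayesian and exponentially weighted predictors [4,5,6]. These pay for the whole of $-\log Z_N$. They therefore contain a term such as $\log\det(I+\mu A_N)$ or $n\log N$, which diverges even when $v=0$, and so they do not show that a finite-energy disturbance produces a finite-energy error. Such a conclusion can indeed fail for a prior that is uniformly close to a Gaussian (Theorem 2.3(d)).

We show that for log-concave priors the divergent term can be removed and the constants of Theorem 1.1 survive. No smoothness or strong convexity is needed. Since the bounds hold for each data sequence, the inputs need not be exciting and may be generated by feedback. The main tool is a reverse form of the Brascamp–Lieb inequality that tolerates kinks and hard constraints in the prior.

## 2 H^∞ Bounds

A prior is log-concave if $V:\mathbb R^n\to(-\infty,\infty]$ is convex. We take $V$ to be lower semicontinuous. Define the Cramér transform of the prior and the disturbance energy by

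$$\Lambda^*(w)=\sup_\theta\Big\{\theta^Tw-\log\int e^{\theta^Tx}p(x)\,dx\Big\},\qquad \mathcal D=2\Lambda^*(w)+\|v\|^2.\tag{2.1}$$

For a log-concave prior, $\Lambda^*(w)$ is finite exactly when $w$ is interior to the support. Let $r\in[1,\infty]$ be the least number such that

$$\mathsf E_{p_{i-1}}\,e^{t\,h_i(x-w_{i-1})}\le e^{(r-1)t^2/2}\qquad\text{for all }t\in\mathbb R,\ i\le N.\tag{2.2}$$

For the prior $N(0,\mu I)$, both $\mathcal D$ and $r$ are the quantities in Theorem 1.1. Statements about $e_p$ assume $r<\infty$. The letter $C$ denotes universal constants, whose values may change from line to line.

**Theorem 2.1 (Upper Bounds)** *Let $p$ be any log-concave density on $\mathbb R^n$. For every horizon, input sequence, weight vector and disturbance,*

$$\|e_f\|\le\|v\|+\sqrt{\mathcal D^+},\qquad \|e_p\|\le\|v\|+\sqrt{r\,\mathcal D^+},$$

*where $\mathcal D^+=\mathcal D+Cn\log(n+1+\mathcal D)$.*

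The inequality $\log M\le M/T+\log T$, with $T$ a constant multiple of $n/\delta$, puts this in the usual form of a gain and a bias.

**Corollary 2.1 (Gain and Bias)** *For a log-concave prior and any $0<\delta\le1$,*

$$\|e_f\|\le(2+\delta)\sqrt{\mathcal D}+C\sqrt{n\log(2n/\delta)},$$

$$\|e_p\|\le\big((1+\delta)\sqrt r+1\big)\sqrt{\mathcal D}+C\sqrt{rn\log(2n/\delta)}.$$

In particular, if $w$ is interior to the support and $v$ is square-summable, then so is $e_f$, whatever the inputs. The prediction bound can often be checked before any output is seen.

**Corollary 2.2 (A Priori Bounds)** *If $V(x)-|x|^2/2\mu$ is convex, the prediction bounds hold with $r$ replaced by the RLS value $\max_i(1+h_iP_ih_i^T)$. If $p$ is log-concave and each $h_ix$ ranges over an interval of length at most $\Delta$ on its support, they hold with $r$ replaced by $1+\Delta^2/4$.*

For the first statement, the second derivative in $t$ of the logarithm of the left side of (2.2) is a variance. It is at most $h_iP_ih_i^T$ by the Brascamp–Lieb inequality (3.4) below. The second statement is Hoeffding's lemma.

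When $V$ has curvature bounded above, convexity is unnecessary and the logarithmic term disappears. This covers heavy-tailed and multimodal priors. Here $h_iw_i$ is understood as the posterior mean of $h_ix$, which always exists.

**Theorem 2.2 (Smooth Priors)** *Suppose that $V$ is $C^2$ on $\mathbb R^n$ and $\nabla^2V\preceq B$ for a fixed $B\succ0$. Then the bounds of Theorem 2.1 hold with*

$$\mathcal D^+=2V(w)+\log\det(B/2\pi)+\|v\|^2.$$

For the Gaussian prior this is $\mu^{-1}|w|^2+\|v\|^2$, and Theorem 1.1 follows. The next result shows which features of Theorem 2.1 are unavoidable.

**Theorem 2.3 (Lower Bounds)** *In (a) and (b), let $p$ be any log-concave density and $w$ any interior point of its support.*

*(a) For a constant input $h_i=h\ne0$ and $v_i=i^{-1/2}$, we have $\mathcal D\to\infty$ and $\|e_f\|/\sqrt{\mathcal D}\to2$ as $N\to\infty$.*

*(b) For some constant input and some horizon, $v=0$ gives $\|e_f\|^2\ge(\Lambda^*(w)-2)/51$.*

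*(c) For each $n$ there are a log-concave prior, inputs and a weight vector with $\mathcal D=0$ and $\|e_f\|^2\ge n/25$.*

*(d) For each $0<\epsilon<1$ there is a continuous prior density on $\mathbb R$, within factors $1\pm\epsilon$ of the standard Gaussian density, for which $w=0$, $v=0$, $h_i=1$ give $\|e_f\|\to\infty$.*

Thus all log-concave Bayes filters have the same worst-case filtered gain, namely 2. The prior determines which weight vectors are costly, and it does so through its Cramér transform. One gap remains: for fixed $\delta$, the worst bias energy lies between orders $n$ and $n\log(2n)$, and we have not determined which is correct.

## 3 Proofs

The quantity $-2\log Z_N$ dominates the energy of the residuals plus a sum of variances. We show that these variances are large enough to cancel the log-determinant in $-2\log Z_N$.

Telescoping $\log Z_i$ is standard [4,5], and the final passage from residuals to errors follows [2]. The Cramér transform appears as the regularizer behind exponential weights for linear losses in [9]. The Gaussian tilts of a log-concave density used below are those of stochastic localization [10].

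### 3.1 One step of the filter

Put

$$\rho_i=\max\big\{(d_i-h_iw_i)^2,\ (d_i-h_iw_{i-1})^2/r\big\},$$

omitting the second entry if $r=\infty$. Each error is a residual minus $v_i$, so

$$\|e_f\|\le\|v\|+\Big(\sum_i\rho_i\Big)^{1/2},\qquad \|e_p\|\le\|v\|+\Big(r\sum_i\rho_i\Big)^{1/2}.\tag{3.1}$$

It therefore suffices to prove $\sum_i\rho_i\le\mathcal D^+$. We introduce each observation gradually while holding the mean at its *final* value.

**Lemma 3.1 (One Step)** *Fix $i$, put $z=h_ix$, and let $L$ be either the identity matrix or $h_i$. Suppose that for each $0<s<1$ there is a probability density*

$$q_s(x)\propto p_{i-1}(x)\exp\big(b_s^TLx-sz^2/2\big)$$

*under which $Lx$ has the same mean as under $q_1:=p_i$. If $\operatorname{Var}_{q_s}z\ge\kappa(s)$ for $0<s\le1$, with $\kappa$ continuous on $[0,1]$, then*

$$-2\log\frac{Z_i}{Z_{i-1}}\ge\rho_i+\int_0^1\kappa(s)\,ds.$$

*Proof.* Write $z^+=h_iw_i$ and $z^-=h_iw_{i-1}$. Let $\mathrm{KL}$ denote relative entropy, and set

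$$\varphi(s)=2\,\mathrm{KL}(q_s\|p_{i-1})+s\operatorname{Var}_{q_s}z.$$

Taking the $p_i$-expectation of $\log(p_i/p_{i-1})$ gives

$$-2\log(Z_i/Z_{i-1})=(d_i-z^+)^2+\varphi(1).\tag{3.2}$$

Let $0<s'<s\le 1$. The function $\log(q_{s'}/p_{i-1})+s'(z-z^+)^2/2$ is affine in $Lx$, so it has the same expectation under $q_s$ and $q_{s'}$. Hence

$$\varphi(s)-(s-s')\operatorname{Var}_{q_s}z=\varphi(s')+2\,\mathrm{KL}(q_s\|q_{s'})\ge\varphi(s').$$

Summing over finer and finer partitions of $[\epsilon,1]$ yields $\varphi(1)\ge\varphi(\epsilon)+\int_\epsilon^1\kappa$.

We have $\varphi(\epsilon)\ge0$, so $(d_i-z^+)^2+\varphi(\epsilon)$ is at least the first entry of $\rho_i$. If $r<\infty$, the variational formula for relative entropy and (2.2) give, for every $t$,

$$\varphi(\epsilon)\ge2t(z^+-z^-)-(r-1)t^2.$$

Add $(d_i-z^+)^2\ge2t(d_i-z^+)-t^2$ and choose $t=(d_i-z^-)/r$. The sum is at least the second entry of $\rho_i$. Now use (3.2) and let $\epsilon\to0$. ∎

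### 3.2 Facts about log-concave densities

Marginals of log-concave densities are log-concave, and an integrable log-concave function decays exponentially. A real log-concave variable $Y$ with mean 0 and variance 1 has density at most 1, and satisfies $\mathsf P(Y\ge0)\ge1/e$ and $\mathsf P(Y\ge t)\le e^{1-t}$ for $t\ge0$ [13, Section 5]. Consequently

$$\mathsf P(Y\ge1/10)>1/4.\tag{3.3}$$

The Brascamp–Lieb inequality [11] implies that a density $e^{-W}$, with $W(x)-x^TAx/2$ convex and $A\succeq0$, has a covariance $\Sigma$ satisfying

$$\Sigma^{-1}\succeq A.\tag{3.4}$$

We also use the following fact. *If $q$ is log-concave and $m$ is interior to its support, then some tilt $q(x)e^{b^Tx}$, normalized, has mean $m$.* Indeed, $b\mapsto\int q(x)e^{b^T(x-m)}dx$ is lower semicontinuous and tends to infinity with $|b|$, so it has a minimizer. By exponential decay it is finite near that minimizer, so its gradient vanishes there.

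The next lemma collects estimates of a standard kind (compare [13]).

**Lemma 3.2 (Level Sets)** *Let $q=e^{-W}$ be a log-concave density with mean $m$ and covariance $\Sigma$, and write $|u|_*^2=u^T\Sigma^{-1}u$.*

*(a) $\int\exp\big(-\tfrac12(W(x)+\inf W)\big)dx\le2^n$.*

*(b) If $|y-m|_*\le1/10$, then $W(y)\le\inf W+5n$.*

*(c) If $W(y)\le\inf W+K$, then $|y-m|_*\le K+6n$.*

*Proof.* For (a), integrate $q((x+y)/2)\ge\sqrt{q(x)q(y)}$ over $x$ and take the supremum over $y$.

Part (a) says that $\mathsf E\,e^{(W-\inf W)/2}\le2^n$. The closed convex set $\{W\le\inf W+5n\}$ therefore has probability at least $1-2^ne^{-5n/2}>3/4$. By (3.3), it meets the half-space $\{\ell(x-m)\ge1/10\}$ for every row vector $\ell$ with $\ell\Sigma\ell^T=1$. Comparing support functions proves (b).

For (c), take such an $\ell$ with $t=\ell(y-m)=|y-m|_*$. The map $x\mapsto(x+y)/2$ sends $\{\ell(x-m)\ge0\}$ onto $\{\ell(x-m)\ge t/2\}$, and $q((x+y)/2)\ge e^{-K/2}q(x)$. Hence $e^{1-t/2}\ge2^{-n}e^{-K/2}e^{-1}$, which gives $t\le K+6n$. ∎

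### 3.3 A reverse Brascamp–Lieb inequality

For smooth potentials, the Cramér–Rao inequality provides a reverse of (3.4); see [12]. It is of no use for a prior with a hard boundary, whose Fisher information is infinite. The following substitute needs only a bound on the *values* of $V$ near the mean.

**Lemma 3.3 (Covariance Bound)** *Let $V$ be convex, lower semicontinuous and bounded below, and let $A\succeq0$. Suppose that the probability density*

$$q(x)\propto\exp\big(-V(x)-x^TAx/2+b^Tx\big)$$

*has mean $m$ and covariance $\Sigma$, and that $V(x)\le\inf V+K$ whenever $|x-m|\le a$, where $a>0$. Then*

$$\Sigma\succeq(A^{1/2}+gI)^{-2}\qquad\text{for all }g\ge n(2K+3n+1)/a.$$

*Proof.* Translate so that $m=0$, which changes $b$, and normalize $\inf V=0$. Assume first that $V$ is finite with a Lipschitz gradient. For a locally Lipschitz vector field $f$ which, with its derivatives, grows polynomially, integration by parts gives

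$$\mathsf E\operatorname{div}f=\mathsf E\,f^T(\nabla V+Ax-b).\tag{3.5}$$

Constant fields give $b=\mathsf E\nabla V$, and $f=x$ gives $\mathsf E\,x^T\nabla V\le n$. Taking expectations in $V(y)\ge V(x)+\nabla V(x)^T(y-x)$ therefore yields

$$V(y)\ge b^Ty-n\qquad\text{for all }y.$$

Put $U(y)=V(y)-b^Ty$. Then $U\ge-n$ everywhere. For $|y|\le a$ we have $-b^Ty\le V(-y)+n\le K+n$, so $U(y)\le2K+n$. Convexity now gives $\nabla U(x)^T(y-x)\le2K+2n$ for all $|y|\le a$, that is,

$$a|\nabla U(x)|\le2K+2n+x^T\nabla U(x).\tag{3.6}$$

For a row vector $\ell$, the field $f=|\ell x|\,x$ has divergence $(n+1)|\ell x|$. By (3.5) and $x^TAx\ge0$,

$$\mathsf E\big[|\ell x|\,x^T\nabla U\big]\le(n+1)\,\mathsf E|\ell x|.$$

Together with (3.6), this shows that

$$\mathsf E\big[|\ell x|\,|\nabla U|\big]\le G\sqrt{\ell\Sigma\ell^T},\qquad G=(2K+3n+1)/a.\tag{3.7}$$

Let $u$ be a unit eigenvector of $A$ with eigenvalue $\alpha$. Put $\ell=u^T\Sigma^{-1}$ and $t^2=u^T\Sigma^{-1}u$. Apply (3.5) to $f=(\ell x)u$ and use (3.7):

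$$t^2-\alpha=\mathsf E\big[(\ell x)\,u^T\nabla U\big]\le Gt.$$

It follows that $t\le G+\sqrt\alpha$. In an eigenbasis of $A$, the diagonal entries of $R=\Sigma^{-1}-A$ are thus at most $G(G+\sqrt\alpha)$.

By (3.4), $R$ is positive semidefinite, so the Cauchy–Schwarz inequality gives $R\preceq n\operatorname{diag}R$. Therefore

$$\Sigma^{-1}\preceq A+nG(GI+A^{1/2})\preceq(A^{1/2}+gI)^2,$$

and inversion proves the claim.

For general $V$, use the Moreau envelopes $V_\epsilon(x)=\inf_y\{V(y)+|x-y|^2/2\epsilon\}$. They are convex with Lipschitz gradients, have the same infimum as $V$, and increase to $V$ as $\epsilon\downarrow0$. The convex functions $V_\epsilon+x^TAx/2-b^Tx$ increase to a coercive limit. By compactness of a large sphere, they grow at least linearly once $\epsilon$ is small. Dominated convergence then gives $m_\epsilon\to m$ and $\Sigma_\epsilon\to\Sigma$ for the corresponding means and covariances. Apply the smooth case with radius $a-|m_\epsilon-m|$ and let $\epsilon\to0$. ∎

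### 3.4 Proof of Theorem 2.1

We may assume $\mathcal D<\infty$, so that $w$ is interior to the support. Put $M=n+1+\mathcal D$.

*Step 1: coordinates.* Choose $\theta$ so that the tilt $e^{-W}\propto p(x)e^{\theta^Tx}$ has mean $w$. This $\theta$ attains the supremum in (2.1). The errors, $\mathcal D$ and $r$ are unchanged by an affine change of $x$, with the corresponding change of $h_i$ and $d_i$. We may therefore assume that $w=0$ and that $e^{-W}$ has covariance $I$. Then $d_i=v_i$, and

$$V(x)=W(x)+\theta^Tx+\Lambda^*(w).\tag{3.8}$$

Since $\int e^{-V}=1$, (3.3) gives

$$e^{\Lambda^*(w)}=\int e^{-W-\theta^Tx}dx\ge\tfrac14e^{|\theta|/10}.$$

Hence $|\theta|\le CM$. Half the mass of $e^{-W}$ lies in the ball of radius $\sqrt{2n}$, so $\inf W\le Cn\log(n+1)$. By Lemma 3.2(b),

$$W(x)\le Cn\log(n+1)\qquad\text{for }|x|\le1/10.\tag{3.9}$$

Thus $V\le CM^2$ on this ball. The unit ball contains a cube of volume $(2/\sqrt n)^n$, so Lemma 3.2(a), applied to $p$, gives $\inf V\ge-CM^2$. We conclude that

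$$V(x)\le\inf V+CM^2\qquad\text{for }|x|\le1/10.\tag{3.10}$$

*Step 2: the estimates stay away from the boundary.* Write $p_i=e^{-W_i}$, and let $|\cdot|_*$ be the norm of Lemma 3.2 for $p_i$. From (1.2) and (3.10),

$$W_i(0)-\inf W_i\le V(0)-\inf V+\|v\|^2/2\le CM^2.$$

By Lemma 3.2(c), $|w_i|_*\le CM^2$. By Lemma 3.2(b), there is an $\epsilon=1/(CM^2)\le1$, independent of $i$, such that $y_i=(1+\epsilon)w_i$ satisfies $W_i(y_i)\le W_i(0)+5n$. Hence

$$V(y_i)\le V(0)+\|v\|^2/2+5n\le\inf V+CM^2.$$

Every point within distance $\epsilon/20$ of $w_i$ has the form $(y_i+\epsilon x)/(1+\epsilon)$ with $|x|\le1/10$. By convexity and (3.10),

$$V(x)\le\inf V+CM^2\qquad\text{for }|x-w_i|\le\epsilon/20.\tag{3.11}$$

This holds for every $i$, with constants independent of the inputs.

*Step 3: the variances.* The mean $w_i$ is interior to the support, so the densities $q_s$ of Lemma 3.1 exist with $L=I$. They have mean $w_i$, and are of the form in Lemma 3.3 with $A=A_{i-1}+sh_i^Th_i$. By (3.11), that lemma applies with the single value $g=CM^5$. Enlarge the constant so that $g\ge\max\{10,|\theta|\}$.

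Put $f(\alpha)=(\sqrt\alpha+g)^{-2}$ and

$$F(\alpha)=\int_0^\alpha f=2\log\Big(1+\frac{\sqrt\alpha}{g}\Big)-\frac{2\sqrt\alpha}{\sqrt\alpha+g}\ \ge\ \log\Big(1+\frac{\alpha}{g^2}\Big)-2.$$

In Lemma 3.1 we may take

$$\kappa(s)=h_i\,f(A_{i-1}+sh_i^Th_i)\,h_i^T=\frac d{ds}\operatorname{tr}F(A_{i-1}+sh_i^Th_i).$$

The last identity is clear for polynomials and extends to $C^1$ functions by approximation. Summing over $i$, both the logarithms and the traces telescope:

$$\sum_i\rho_i\le-2\log Z_N-\operatorname{tr}F(A_N)\le-2\log Z_N-\log\det(I+A_N/g^2)+2n.\tag{3.12}$$

*Step 4: the normalizing constant.* The ellipsoid $\mathcal E=\{x:x^T(A_N+g^2I)x\le1\}$ lies in the ball of radius $1/g$. By (3.8) and (3.9),

$$V\le\Lambda^*(w)+Cn\log(n+1)\qquad\text{on }\mathcal E.$$

By symmetry, the average of $\sum_i(v_i-h_ix)^2$ over $\mathcal E$ is at most $\|v\|^2+1$. Also

$$\operatorname{vol}\mathcal E\ge(2/\sqrt n)^n\det(A_N+g^2I)^{-1/2}.$$

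Restrict the integral defining $Z_N$ to $\mathcal E$ and apply Jensen's inequality:

$$-2\log Z_N\le\mathcal D+\log\det(I+A_N/g^2)+2n\log g+Cn\log(n+1).\tag{3.13}$$

The determinants in (3.12) and (3.13) cancel, leaving $\sum_i\rho_i\le\mathcal D+Cn\log M$. Now apply (3.1). ∎

### 3.5 Proof of Theorem 2.2

Steps with $h_i=0$ satisfy $\rho_i=d_i^2=-2\log(Z_i/Z_{i-1})$. For the others, use Lemma 3.1 with $L=h_i$. The required $q_s$ exist because, for $s>0$, every tilt of $z$ is integrable, and $z$ has a positive density on $\mathbb R$.

The Hessian of $-\log q_s$ is at most $H=B+A_{i-1}+sh_i^Th_i$. Condition on lines parallel to $u=H^{-1}h_i^T$. Each conditional density has Fisher information at most $u^THu$ in the line parameter. The Cramér–Rao inequality therefore gives

$$\operatorname{Var}_{q_s}z\ge\frac{(h_iu)^2}{u^THu}=h_iH^{-1}h_i^T=\frac d{ds}\log\det H.$$

Consequently

$$\sum_i\rho_i\le-2\log Z_N-\log\det(B+A_N)+\log\det B.$$

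Next, $V(x)\le V(w)+\nabla V(w)^T(x-w)+\frac12(x-w)^TB(x-w)$. Insert this in the integral for $Z_N$. The result is a Gaussian integral, which only decreases when its linear term in $x-w$ is removed. Thus

$$-2\log Z_N\le\|v\|^2+2V(w)+\log\det\frac{B+A_N}{2\pi}.$$

Combine the two inequalities and use (3.1). ∎

### 3.6 Proof of Theorem 2.3

(a) The prior density $f$ of $z=h(x-w)$ is bounded, and is positive and Lipschitz near 0. Hence $|f(c+y)-f(c)|\le C_f|y|$ for all $y$ and all sufficiently small $|c|$. It follows that the density proportional to $f(z)e^{-t(z-c)^2/2}$ has mean

$$c+O(1/t)\qquad(t\to\infty),\tag{3.14}$$

uniformly in such $c$. At time $i$, the posterior of $z$ has this form with $t=i$ and $c=i^{-1}\sum_{j\le i}v_j=2i^{-1/2}+O(1/i)$. So $\|e_f\|^2=4\log N+O(1)$, whereas $\mathcal D=\log N+O(1)$.

(b) We may assume $\Lambda^*(w)>2$. Let $\theta$ attain the supremum in (2.1), and put $z=\theta^T(x-w)$. Under the prior, $\mathsf Ee^z=e^{-\Lambda^*(w)}$, so $\mathsf P(z\ge0)\le e^{-\Lambda^*(w)}$.

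Let $Z(t)=\mathsf Ee^{-tz^2/2}$. Let $m_t$ and $\sigma_t^2$ be the mean and variance of $z$ when the prior is reweighted by $e^{-tz^2/2}/Z(t)$. Then

$$-2\frac d{dt}\log Z(t)=m_t^2+\sigma_t^2.$$

Let $\tau$ be the first $t\ge0$ with $|m_t|\le\sigma_t/10$. It is finite: $m_t=O(1/t)$ by (3.14), while the reweighted density is $O(\sqrt t)$, which forces $\sigma_t$ to be at least of order $t^{-1/2}$.

By (3.3), the event $\{z\ge0\}$ has reweighted probability at least $1/4$ at time $\tau$. Therefore $Z(\tau)\le4e^{-\Lambda^*(w)}$. Before $\tau$ we have $m_t^2\ge(m_t^2+\sigma_t^2)/101$, so

$$\int_0^\tau m_t^2\,dt\ge\frac{2\Lambda^*(w)-2\log4}{101}>\frac{\Lambda^*(w)-2}{51}.$$

For $h_i=\eta\theta^T$, $v=0$ and $N=\lfloor\tau/\eta^2\rfloor$, the energy $\|e_f\|^2=\sum_i\eta^2m_{i\eta^2}^2$ is a Riemann sum for this integral. Take $\eta$ small.

(c) Take independent unit exponential weights, $w=(1,\dots,1)^T$ and $v=0$. Since $w$ is the prior mean, $\mathcal D=0$. Let $N=n$ and let $h_i$ be the $i$th coordinate vector. The posterior of $x_i$ is proportional to $e^{-x_i^2/2}$ on $x_i>0$, and has mean $\sqrt{2/\pi}$. Hence $\|e_f\|^2=(1-\sqrt{2/\pi})^2n\ge n/25$.

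(d) Multiply the standard Gaussian density by $1+\epsilon\operatorname{sgn}(x)/\sqrt{\log(e+1/|x|)}$. The perturbation is odd and continuous, so the result is a continuous probability density. With $X\sim N(0,1/(i+1))$,

$$w_i=\epsilon\,\mathsf E\frac{|X|}{\sqrt{\log(e+1/|X|)}}\ge\frac{0.3\,\epsilon}{\sqrt{(i+1)\log(e+\sqrt{i+1})}},$$

where we have kept only the event $|X|\ge(i+1)^{-1/2}$. The squares of these numbers are not summable. ∎

## 4 Examples

Table 4.1 gives the weight term of the disturbance energy for several priors.

| Prior | Theorem | Weight term |
|---|---|---|
| Gaussian $N(0,\mu I)$ | 2.1 or 2.2 | $\mu^{-1}\sum_jw_j^2$ |
| Independent unit exponentials | 2.1 | $2\sum_j(w_j-1-\log w_j)$ |
| Independent unit Laplace | 2.1 | at most $2\sum_j\lvert w_j\rvert$ |
| Uniform on a convex body $\mathcal K$ with centroid 0, for $w\in t\mathcal K$, $t<1$ | 2.1 | at most $2n\log\frac1{1-t}$ |
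| Independent standard Cauchy, $B=2I$ | 2.2 | $2\sum_j\log(1+w_j^2)+n\log\pi$ |

Table 4.1: The weight term, $2\Lambda^*(w)$ or $2V(w)+\log\det(B/2\pi)$. Here $w_j$ denotes the $j$th coordinate of $w$.

For the uniform prior, $\Lambda^*(w)$ is at most the relative entropy to $p$ of any law with mean $w$. The entry comes from the uniform law on $w+(1-t)\mathcal K\subset\mathcal K$. The other entries are direct calculations.

Suppose, for instance, that the prior is uniform on $\mathcal K$, that $|h_ix|\le1$ on $\mathcal K$, and that $w\in\mathcal K/2$. Corollary 2.2 allows $r=2$, so

$$\|e_p\|\le\|v\|+\sqrt{2\|v\|^2+Cn\log(n+1+\|v\|^2)}.$$

Without noise, the total squared prediction error is $O(n\log(n+1))$, for every convex body and over an infinite input sequence. The usual analysis of this exponentially weighted predictor [6] gives a bound of order $n\log N$.
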